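\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\V{\mathcal{V}}
\def\Y{\mathcal{Y}}
\def\A{\mathcal{A}}
\def\Q{\mathcal{Q}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Hh{\widehat{H}}
\def\KL{\mathrm{KL}}
\def\GP{\mathsf{GP}}
\def\IB{\mathsf{IB}}
\def\eps{\varepsilon}
\def\un{\mathbf{1}}

\title{LabelMax: the exact detectability-robustness-quality trade-off\\ of model-agnostic LLM watermarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
WaterMax showed that searching among possible texts buys robustness at almost no cost in quality.
This paper determines how much can be bought.
For every language model and every convex quality constraint, against attackers who substitute or erase tokens, we give the best expected $-\log$ $p$-value of a model-agnostic watermark on $L$ tokens, up to $o(L)$.
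Model-agnostic means here that the guarantee must survive a reordering of the positions of the model.
No independence or stationarity is assumed, and one detector attains the limit for all models.
The main result is the converse, which extends the Gel'fand--Pinsker theorem from memoryless sources to arbitrary ones.
We also show that two models with identical next-token statistics can have limits that are respectively linear and quadratic in their entropy.
\end{abstract}

\section{Introduction}

A watermark lets the owner of a large language model (LLM) recognize its outputs with a secret key.
It should be detectable without the model or the prompt, survive editing, and preserve the quality of the text.
For token-by-token schemes~\cite{aaronson,kgw,kuditipudi}, these goals conflict when the entropy of the text is low.

Giboulot and Furon~\cite{watermax} proposed to resolve the conflict with computation.
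Their scheme, WaterMax, drafts several continuations and keeps the one that the detector scores highest.
Their analysis treats the scores of the drafts as independent, which stops being true once the search exhausts the diversity of the model.
The question behind their work therefore remains: \emph{with unlimited search, how detectable can the text of a given LLM be after a given attack?}

Entropy does not answer it, and neither do the next-token distributions met along the text (Table~\ref{tab:splash}).
The answer depends on how the possible texts lie with respect to one another.
This paper shows that it is
\begin{equation}\label{eq:intro}
\max_{U}\ \min_{\text{attack}}\ \Big\{H(U\mid\Theta)-L\,\E\,\Hh(U\mid Y)\Big\}+o(L).
\end{equation}
Here $\Theta$ is the prompt, $U$ is a sequence of hidden labels, one per token, coupled in any way with the text, $Y$ is the attacked text, and $\Hh$ is the empirical conditional entropy of one label given one token.

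\begin{table}[b]
\centering
\begin{tabular}{lccc}
\toprule
 & Best scheme, & Best scheme, & Token by token,\\
 & no attack & after erasures & after erasures\\
\midrule
Rigid LLM & $\rho\log2$ & $O(\rho^2)$ & $O(\rho^2)$\\
Chaotic LLM & $\rho\log2$ & $\alpha\rho\log 2$ & $O(\rho^2)$\\
\bottomrule
\end{tabular}
\caption{Distortion-free evidence per token for two binary LLMs (Sect.~\ref{sec:sens}). In both, a fraction $\rho$ of the tokens are fair coins and the others are forced. Each token survives with a fixed probability $\alpha\in(0,1)$.}
\label{tab:splash}
\end{table}

The paper makes four contributions:
\begin{itemize}
\item A scheme, LabelMax, attains~\eqref{eq:intro}. Its key and its detector depend on neither the LLM nor the attack (Prop.~\ref{prop:scheme}).
\item No model-agnostic scheme does better. LabelMax matches any competitor along its whole ROC curve (Th.~\ref{th:main}), and~\eqref{eq:intro} is the value of the game against an attacker who knows everything except the key (Th.~\ref{th:game}).
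\item For LLMs with a bounded context and memoryless attacks, working chunk by chunk approaches the limit at a cost linear in $L$ (Prop.~\ref{prop:chunk}).
\item For given i.i.d.\ next-token statistics, we find the smallest and the largest possible limit. Search removes the trade-off for some LLMs and provably cannot for others (Prop.~\ref{prop:range}).
\end{itemize}
The limits are first-order in $L$ for a fixed vocabulary. They concern attacks that preserve the alignment of the tokens.

\section{Related Work}

Earlier limits omit the attack, let the detector or the key depend on the model, or assume a memoryless source.

\paragraph{Limits for arbitrary models}
Huang et al.~\cite{huang} and He et al.~\cite{he} determine optimal error probabilities for an arbitrary law of the text.
The model-agnostic result of~\cite{huang} has no attack.
In the optimal schemes of~\cite{he}, either the detector or the law of the key depends on the model.

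\paragraph{Limits for token-by-token schemes}
Gilani et al.~\cite{arcmark} find the capacity of causal distortion-free schemes, and Lattimore~\cite{lattimore} nearly determines their detection time.
Both converses assume i.i.d.\ next-token distributions that are revealed one at a time.
They do not cover embedders that look ahead, such as~\cite{watermax,bahri,ttmark}.

\paragraph{Coding with side information}
Gel'fand and Pinsker~\cite{gp} solved the case of an encoder that knows a memoryless state sequence in advance.
Their theorem underlies the classical watermarking and steganography games~\cite{mos,sbm,wm}, and Guo et al.~\cite{guo} apply it to LLMs within a memoryless state model.
In an LLM, however, each choice of token changes all later states.
Tan~\cite{tan} gives a formula for general states, in which the auxiliary variable is unstructured and the decoder is tailored to the joint law.
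Our converse shows, for any source, that per-token labels and a fixed detector suffice.

\paragraph{Borrowed tools}
LabelMax is assembled from known parts: the exponential race of Aaronson~\cite{aaronson}, run on auxiliary sequences as in the Poisson matching lemma~\cite{li}, and the minimum-entropy decoder~\cite{ck}.
Competing with an oracle that knows the instance up to a permutation is standard in distribution estimation~\cite{os}, and~\cite{lattimore} also expresses ignorance of the model by a symmetry.
The converse uses the telescoping sum of~\cite{gp} and the entropy increment of the regularity lemma~\cite{tao}.
Its new ingredient is a labeling, refined over several rounds, that turns the unknown order into a counting bound.

\section{Main Idea: Watermarking hidden labels}\label{sec:idea}

This section describes the scheme. Logarithms are natural.

\subsection{Setting}
The prompt $\Theta$ is a random variable with finitely many values. It may also specify which LLM is used.
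Given $\Theta=\theta$, the LLM is an arbitrary law $P_\theta$ on $\V^L$, where $\V$ is a finite vocabulary.
The embedder knows $\Theta$ and an independent key $K$, and outputs a text $X$.

\paragraph{Quality}
On average over the key, the law of $X$ given $\Theta=\theta$ must lie in a nonempty compact convex set $\Q_\theta$.
The choice $\Q_\theta=\{P_\theta\}$ is distortion-freeness.
Bounds on the divergence from $P_\theta$ or on the mean perplexity are other examples.

\paragraph{Robustness}
An attack is a kernel $A(y\mid\theta,x)$ that produces a text $Y\in\Y^L$ without access to the key.
The alphabet $\Y$ has $d\geq2$ symbols and may contain an erasure symbol.
The attack is \emph{token-wise} if $A=\prod_jA_j(y_j\mid\theta,x)$. Each factor may depend on the prompt and on the whole text.
It is \emph{memoryless} if $A=\prod_jW(y_j\mid x_j)$.

\paragraph{Detectability}
The detector computes a $p$-value: for every fixed $y$ and all $t\in[0,1]$, $\P(p(K,y)\leq t)\leq t$.
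The \emph{evidence} $S$ is minus the logarithm of the $p$-value of the received text.
The power at $P_{FA}=e^{-\tau}$ is $P_D=\P(S\geq\tau)$.

\subsection{The scheme}
A \emph{labeling} with $M$ labels is a joint law of $(\Theta,X,U)$, with $U\in[M]^L$, in which $\Theta$ has its given law and the quality constraint holds.
The attacked text $Y$ is drawn from $A$, independently of $U$ given $(\Theta,X)$.
Write $\Hh(u)$ and $\Hh(u\mid y)$ for entropies computed from the \emph{type} of $(u,y)$, that is, the empirical distribution of the pairs $(u_j,y_j)$.
The \emph{score} of the labeling is the random variable
\begin{equation}\label{eq:iota}
\iota=-\log P(U\mid\Theta)-L\,\Hh(U\mid Y).
\end{equation}
The first term measures the freedom of the embedder in choosing the labels.
The second measures how much of this choice the detector must guess.

LabelMax works as follows.
\begin{itemize}
\item The key is a family of independent standard exponential variables $(e_u)_{u\in[M]^L}$.
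\item The embedder selects $U=\arg\max_uP(u\mid\Theta)/e_u$ and then samples $X$ from $P(\cdot\mid\Theta,U)$.
\item The detector outputs
\[
p(K,y)=\min\Big\{1,\ \min_u\frac{e_u}{Q(u\mid y)}\Big\},
\qquad
Q(u\mid y)=\frac{e^{-L\Hh(u\mid y)}}{\sum_{u'}e^{-L\Hh(u'\mid y)}}.
\]
\end{itemize}

\begin{proposition}\label{prop:scheme}
The detector outputs a valid $p$-value, and $(\Theta,X,U)$ has exactly the law of the labeling.
Under any attack, the evidence $S^\circ$ of LabelMax satisfies
\[
\E(\iota-S^\circ)_+\leq Md\log(L+1)+1.
\]
\end{proposition}
The proof is in Appendix~\ref{app:scheme}.

\section{Optimality under attack}\label{sec:opt}

This section shows that the design above loses nothing to first order.

\subsection{A model of the agnostic detector}
A converse must say what the detector does not know.
We give the competing scheme a great deal. It may be designed for the law of $\Theta$, for all the $P_\theta$, and for the attack. Its key and its computations are unrestricted.
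Besides the value of $\Theta$, its detector is only denied the order of the positions of the LLM.

Formally, let $\pi$ be a uniform permutation of $[L]$, independent of $(K,\Theta)$.
The embedder knows $(K,\Theta,\pi)$ and must satisfy the quality constraint for each value of $\pi$.
The detector sees only $K$ and
\[
Z=(Y_{\pi(1)},\dots,Y_{\pi(L)}),\qquad\text{so that}\qquad S=-\log p(K,Z).
\]
The permutation is not an attack, since the embedder knows it in advance.
It replaces the LLM with another one that has the same entropy and the same Hamming distances between texts.
Any guarantee stated in terms of such order-free properties holds for all $\pi$, and is therefore subject to the bounds below.
LabelMax is a scheme of this kind: reordering the labeling leaves $\iota$ unchanged, so Prop.~\ref{prop:scheme} holds for every $\pi$.

From now on $16\leq M\leq\sqrt L$ and
\[
\eps_M=c_d\,\frac{\log\log M}{\log M},
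\]
where $c_d$ is a large enough constant depending only on $d$.
In particular, the bound of Prop.~\ref{prop:scheme} is at most $\eps_ML$.

\subsection{Every watermark is matched by a labeling}

\begin{theorem}\label{th:main}
Fix any LLM, any scheme and any token-wise attack.
There is a labeling with $M$ labels, with the same law of $(\Theta,X)$ as the scheme, whose score can be coupled with the evidence of the scheme so that
\[
\E(S-\iota)_+\leq\eps_ML.
\]
With this labeling, LabelMax satisfies, for every $\tau$,
\begin{equation}\label{eq:roc}
\P\big(S^\circ\geq\tau-2\sqrt{\eps_M}\,L\big)\ \geq\ \P(S\geq\tau)-2\sqrt{\eps_M}.
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:main}.
The error does not depend on the LLM, and the competitor may use hash windows, error-correcting codes or a learned detector.

The idea of the proof is to label each token by a prediction of its attacked value, made from the key and the later tokens.
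The labels themselves carry information that improves the prediction, so we repeat the process until it stabilizes.
We then reveal $\pi$ one position at a time.
At each step the label of the next position is already known, so that position is one of those bearing this label.
Counting these choices gives~\eqref{eq:iota}.

\subsection{The value of the game}
An \emph{attack class} $\A$ is a nonempty compact convex set of attacks that contains, with each attack, the token-wise attack having the same marginals $A_j(\cdot\mid\theta,x)$.
A single memoryless attack is a class.
So is the set of all attacks that, for each $(\theta,x)$, change at most $\delta L$ tokens in expectation.
Such an attacker may use the LLM to locate the tokens that carry entropy.
Define
\[
E^\star=\sup_{\text{schemes}}\ \inf_{A\in\A}\ \E S,
\qquad
C_M=\max_{\text{labelings}}\ \min_{A\in\A}\Big\{H(U\mid\Theta)-L\,\E\,\Hh(U\mid Y)\Big\}.
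\]

\begin{theorem}\label{th:game}
For every LLM, quality constraint and attack class,
\[
C_M-\eps_ML\ \leq\ E^\star\ \leq\ C_M+2\eps_ML,
\]
and LabelMax achieves the lower bound.
\end{theorem}
The proof is in Appendix~\ref{app:game}.
The choice $M=\lfloor\sqrt L\rfloor$ gives~\eqref{eq:intro}.
The joint design of a key, an embedder and a detector is thus reduced to a concave maximization that concerns the embedder alone.

\section{Embedding chunk by chunk}\label{sec:chunk}

LabelMax has a cost exponential in $L$. This section applies the remedy of WaterMax.
Assume distortion-freeness and a single memoryless attack.
Cut the text, in its natural order, into $N$ chunks $X^{(1)},\dots,X^{(N)}$ of $\ell\geq256$ tokens.
Run LabelMax on each chunk with an independent key, $M=\lfloor\sqrt\ell\rfloor$ labels, and the best labeling for the law of the chunk given the prompt and the previous chunks.
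Combine the $p$-values of the chunks as $p=\min\{1,\ell^N\prod_bp_b^{1-1/\ell}\}$.

\begin{proposition}\label{prop:chunk}
This scheme is distortion-free, its $p$-value is valid, and
\[
\E S\ \geq\ E^\star-\sum_{b=1}^NI\big(X^{(b)};X^{(<b)}\mid\Theta\big)-O_d\Big(L\,\frac{\log\log\ell}{\log\ell}\Big).
\]
\end{proposition}
The proof is in Appendix~\ref{app:chunk}.
If each token depends only on the prompt, its position and the last $w$ tokens, the sum is at most $Lw\log|\V|/\ell$.
The loss per token then vanishes as $\ell$ grows, while the work per chunk does not depend on $L$.

\section{Sensitivity}\label{sec:sens}

This section asks for which LLMs the trade-off can be broken.
We keep distortion-freeness and a single memoryless attack.

\subsection{Rigid and chaotic models}
Let $\sigma$ be a finitely supported law on distributions over $\V$.
Let $q_j=P_\Theta(\cdot\mid X_{<j})$ be the $j$-th next-token distribution.
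An LLM has \emph{profile} $\sigma$ if the pairs $(q_j,X_j)$ are i.i.d.\ with $q_j\sim\sigma$, as in~\cite{arcmark,lattimore}.
Here are two LLMs with this profile.
\begin{itemize}
\item In the \emph{rigid} LLM, $\Theta$ holds one independent draw from $\sigma$ per position. A choice of token has no effect on what follows.
\item In the \emph{chaotic} LLM, $\Theta$ holds one independent draw from $\sigma$ per prefix. A different token leads to a fresh continuation.
\end{itemize}
An embedder is \emph{token-by-token} if it chooses $X_j$ from $K$, $X_{<j}$ and $q_1,\dots,q_j$ alone.

Let $\mathsf q\sim\sigma$, $\mathsf x\sim\mathsf q$, $\mathsf y\sim W(\cdot\mid\mathsf x)$, and let $h=H(\mathsf x\mid\mathsf q)$ be the entropy per token. Define
\[
\GP=\sup_{\mathsf u-(\mathsf q,\mathsf x)-\mathsf y}\big\{I(\mathsf u;\mathsf y)-I(\mathsf u;\mathsf q)\big\},
\qquad
\IB=\sup_{\mathsf u-\mathsf x-\mathsf y}\big\{I(\mathsf u;\mathsf y):I(\mathsf u;\mathsf x)\leq h\big\},
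\]
where the suprema run over Markov chains.
These are the Gel'fand--Pinsker~\cite{gp} and information bottleneck~\cite{ww} values.
By the support lemma~\cite{ck}, finite alphabets for $\mathsf u$ suffice.

\begin{proposition}\label{prop:range}
Fix $\sigma$ and $W$, and let $L\to\infty$.
\begin{enumerate}
\item[(a)] Every LLM with profile $\sigma$ satisfies $\GP-o(1)\leq E^\star/L\leq\IB+o(1)$.
\item[(b)] $E^\star/L$ tends to $\GP$ for the rigid LLM and to $\IB$ for the chaotic LLM.
On either LLM, token-by-token embedders have $\E S/L\leq\GP+o(1)$.
\item[(c)] Suppose that $W$ keeps a token with probability $\alpha$ and erases it otherwise.
Then $\IB=\alpha h$, and on the chaotic LLM one labeling attains it for all $\alpha$.
If $\V=\{0,1\}$ and $\mathsf q$ is uniform with probability $\rho$ and a uniformly random point mass otherwise, then $h=\rho\log2$ and $\GP=O_\alpha(\rho^2)$ for each $\alpha\in(0,1)$.
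\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:range}.
Without attack, $\GP=\IB=h$.
On the chaotic LLM, search does break the trade-off: a single scheme has no distortion, turns all the entropy into evidence, and loses only the erased fraction.
On the rigid LLM with small $\rho$, erasures destroy almost all the evidence, however much computation is spent.

\subsection{A bound at finite length}
The benefit of diverging continuations is already visible with the additive Gaussian detector of~\cite{watermax}.
We index its variables by position instead of by a hash.
The key is a family of independent standard Gaussians $(g_{j,v})$, and $p=\Phi(-\sum_jg_{j,y_j}/\sqrt L)$, where $\Phi$ is the normal c.d.f.
Fix a prompt, and let $\mathsf R(D)$ be the rate-distortion function of the text: the minimum of $I(X;X')$ over all $X'$ that differ from $X$ in at most $DL$ positions on average.

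\begin{proposition}\label{prop:rd}
Suppose that each token is kept with probability $\alpha$ and is otherwise replaced by an independent token.
For every LLM, every $L$ and every $D\in[0,1]$, this detector has a distortion-free embedder with
$\E S\geq\alpha^2D\,\mathsf R(D)$.
\end{proposition}
The proof is in Appendix~\ref{app:rd}.
This is a form of Sudakov's minoration (see~\cite{liu} for rate-distortion versions), and it does not involve the size of the vocabulary.
The evidence is linear in the entropy whenever a constant fraction of the entropy is still needed to describe the text at a constant distortion.

\section{Conclusion}
The trade-off of model-agnostic watermarking under substitutions and erasures is given by~\eqref{eq:intro} for every LLM.
The result supports the principle behind WaterMax: one can fix the detector once and leave all the work to the embedder.
How much this work achieves depends on how far apart the possible texts are, and not on their entropy alone.

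Three restrictions remain.
The error term decays slowly and grows with the vocabulary, so Theorems~\ref{th:main} and~\ref{th:game} give no numerical guarantee at today's text lengths.
Insertions and deletions are not covered.
Finally, as in the usual definition of distortion-freeness, each text uses a fresh key, about which the attacker knows nothing.

\begin{thebibliography}{99}\small
\bibitem{aaronson} S. Aaronson. Watermarking of large language models. Talk, Simons Institute, 2023.
\bibitem{bahri} D. Bahri and J. Wieting. A watermark for black-box language models. arXiv:2410.02099.
\bibitem{ttmark} R. Chen et al. TTMark: Pairwise distortion-free watermarking beyond single-token entropy. arXiv:2609.36372.
\bibitem{ck} I. Csisz\'ar and J. K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. 2nd ed., Cambridge University Press, 2011.
\bibitem{eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 2020.
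\bibitem{gp} S. Gel'fand and M. Pinsker. Coding for channel with random parameters. \emph{Problems of Control and Information Theory}, 9(1):19--31, 1980.
\bibitem{watermax} E. Giboulot and T. Furon. WaterMax: breaking the LLM watermark detectability-robustness-quality trade-off. \emph{NeurIPS}, 2024. arXiv:2403.04808.
\bibitem{arcmark} A. Gilani, S. Vithana, C. X. Long, O. Kosut, L. Sankar and F. P. Calmon. ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235.
\bibitem{gsv} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{guo} S. Guo, T. Kann, T. Baluta and M. R. Bloch. Covert multi-bit LLM watermarking: An information theory and coding approach. arXiv:2605.16709.
\bibitem{he} H. He, Y. Liu, Z. Shen, Z. Wang, Y. Mao and Y. Bu. Fundamental limits of statistical watermarking for LLMs with fixed and optimizable common randomness. arXiv:2611.19305.
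\bibitem{huang} B. Huang et al. Towards optimal statistical watermarking. arXiv:2312.07930.
\bibitem{kgw} J. Kirchenbauer et al. A watermark for large language models. \emph{ICML}, 2023.
\bibitem{kuditipudi} R. Kuditipudi, J. Thickstun, T. Hashimoto and P. Liang. Robust distortion-free watermarks for language models. arXiv:2307.15593.
\bibitem{lattimore} T. Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017.
\bibitem{li} C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{ls} R. Liptser and A. Shiryaev. \emph{Statistics of Random Processes I}. 2nd ed., Springer, 2001.
\bibitem{liu} J. Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.
\bibitem{lyons} R. Lyons. A simple path to Biggins' martingale convergence for branching random walk. In \emph{Classical and Modern Branching Processes}, Springer, 1997.
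\bibitem{mos} P. Moulin and J. O'Sullivan. Information-theoretic analysis of information hiding. \emph{IEEE Trans. Inf. Theory}, 2003.
\bibitem{os} A. Orlitsky and A. T. Suresh. Competitive distribution estimation: Why is Good-Turing good. \emph{NeurIPS}, 2015.
\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem{sbm} A. Somekh-Baruch and N. Merhav. On the capacity game of public watermarking systems. \emph{IEEE Trans. Inf. Theory}, 2004.
\bibitem{tan} V. Y. F. Tan. A formula for the capacity of the general Gel'fand-Pinsker channel. arXiv:1210.1091.
\bibitem{tao} T. Tao. Szemer\'edi's regularity lemma revisited. \emph{Contrib. Discrete Math.}, 2006.
\bibitem{wm} Y. Wang and P. Moulin. Perfectly secure steganography: Capacity, error exponents, and code constructions. arXiv:cs/0702161.
\bibitem{ww} H. Witsenhausen and A. Wyner. A conditional entropy bound for a pair of discrete random variables. \emph{IEEE Trans. Inf. Theory}, 1975.
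\end{thebibliography}

\appendix

\section{Proof of proposition~\ref{prop:scheme}}\label{app:scheme}
We use three standard facts on types~\cite[Ch.~2]{ck}, here and below.
There are at most $(L+1)^k$ types on $k$ symbols.
The number of sequences with the same type as $u\in[k]^L$ lies between $(L+1)^{-k}e^{L\Hh(u)}$ and $e^{L\Hh(u)}$.
Given $y$, at most $e^{L\Hh(u\mid y)}$ sequences $u'$ give $(u',y)$ the same type as $(u,y)$.
In particular, the denominator of $Q$ is at most $(L+1)^{Md}$.

For fixed $y$ and $t<1$, a union bound gives $\P(p\leq t)\leq\sum_ut\,Q(u\mid y)=t$.

Given $\Theta$, the variables $e_u/P(u\mid\Theta)$ are independent exponentials with rates $P(u\mid\Theta)$.
Their minimizer $U$ therefore has law $P(\cdot\mid\Theta)$, and their minimum $G$ is a standard exponential.
Hence $(\Theta,X,U)$ has the law of the labeling.
Finally, $p\leq e_U/Q(U\mid Y)=G\,P(U\mid\Theta)/Q(U\mid Y)$, so
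\[
S^\circ\geq\iota-Md\log(L+1)-\log G,
\qquad\text{and}\qquad
\E(\log G)_+\leq\E G=1. \tag*{\qed}
\]

\section{Proof of theorem~\ref{th:main}}\label{app:main}
Put $\beta=1-1/L$. A subscript on $\E$ or $H$ denotes conditioning on an event.

\begin{lemma}\label{lem:dv}
For every event $B$ of positive probability and every law $\nu$ on $\Y^L$,
\[
\beta\,\E_BS\leq-H_B(Z\mid K)-\E_B\log\nu(Z)+\log\frac1{\P(B)}+\log L.
\]
In particular, $\E S=O_d(L)$ and $\E S\leq I(K;Z)+O_d(\log L)$.
\end{lemma}
\begin{proof}
Under $P_K\otimes\nu$, validity of the $p$-value gives $\E p^{-\beta}\leq1/(1-\beta)=L$.
By the Donsker--Varadhan inequality, $\beta\E_BS\leq\KL(P_{K,Z\mid B}\|P_K\otimes\nu)+\log L$.
This divergence equals $\KL(P_{K\mid B}\|P_K)-H_B(Z\mid K)-\E_B\log\nu(Z)$, and its first term is at most $\log(1/\P(B))$.
For the last claims, take $B$ to be the whole space and $\nu$ the law of $Z$.
\end{proof}

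Let $m=\lceil\log M\rceil$ and $R=\lfloor\log M/(d\log(m+1))\rfloor$.
If $R=0$, then $M$ is bounded in terms of $d$. The constant labeling, which has $\iota=0$, then works for large $c_d$ by the lemma.
So assume $R\geq1$. Then
\begin{equation}\label{eq:params}
(m+1)^{dR}\leq M,\qquad2^R\leq\sqrt M,\qquad
\eta:=\frac dm+\frac{\log d}R=O_d\Big(\frac{\log\log M}{\log M}\Big).
\end{equation}
For a law $\mu$ on $\Y$, let $[\mu]$ be the law proportional to $\lfloor m\mu(y)\rfloor+1$.
This rounding takes at most $(m+1)^d$ values, and $[\mu](y)\geq m\mu(y)/(m+d)\geq e^{-d/m}\mu(y)$.

\subsection{Construction of the labels}
Let $J_i=\{\pi(i),\dots,\pi(L)\}$. This set is determined by $\pi_{<i}=(\pi(1),\dots,\pi(i-1))$.
We construct label arrays $U^r$ for $0\leq r\leq R$ and bits $T_r$ for $1\leq r\leq R$, starting from a constant array $U^0$.
Once round $r$ is complete, define
\[
O_i^r=\Big(K,\ \Theta,\ T_1,\dots,T_r,\ \pi_{<i},\ Z_{>i},\ (U^r_j)_{j\in J_i}\Big).
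\]
The last entry is indexed by $j$. It does not list the order in which $\pi$ visits $J_i$.
Round $r\geq1$ sets
\begin{align*}
\mu_i^r&=\big[\P(Z_i\in\cdot\mid O_i^{r-1})\big],
&U^r_{\pi(i)}&=(\mu_i^1,\dots,\mu_i^r),\\
\iota^r&=-\log P(U^r\mid\Theta)-L\Hh(U^r\mid Y),
&T_r&=\un\{\beta S>\iota^r\}.
\end{align*}
We fix everywhere-defined measurable versions of the conditional laws $\P(Z_i\in\cdot\mid O_i^{r-1})$.
By~\eqref{eq:params}, each round uses at most $M$ labels.
Two properties follow from the construction:
\begin{enumerate}
\item[(i)] $O_i^{r-1}$ is a function of $O_i^r$;
\item[(ii)] $U^r_{\pi(i)}$ is a function of $O_i^{r-1}$, hence of $O_i^r$.
\end{enumerate}

By (i), $a_r=\sum_iH(Z_i\mid O_i^r)$ is nonincreasing in $r$, with values in $[0,L\log d]$.
Fix $r\in\{1,\dots,R\}$ such that $a_{r-1}-a_r\leq(L\log d)/R$.
Write $U$, $O_i$, $\mu_i$ for $U^r$, $O_i^r$, $\mu_i^r$, and put $T=(T_1,\dots,T_r)$.
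Define the nonnegative random variable
\[
\Delta=\sum_i\KL\big(\P(Z_i\in\cdot\mid O_i)\,\big\|\,\mu_i\big).
\]
The bound on the rounding gives
\begin{equation}\label{eq:delta}
\E\Delta=\sum_i\E[-\log\mu_i(Z_i)]-a_r\leq a_{r-1}+\frac{Ld}m-a_r\leq\eta L.
\end{equation}

\subsection{Counting the orders}
Fix $t$ with $\P(T=t)>0$. The subscript $t$ denotes conditioning on $T=t$, and $\lambda_t=-\log\P(T=t)$.

The law $\mu_i$ is the last coordinate of the label $U_{\pi(i)}$, and $Z_i=Y_{\pi(i)}$.
Cross-entropy is at least entropy, so $-\sum_i\log\mu_i(Z_i)\geq L\Hh(Y\mid U)$ for every outcome.
Since $T$ is part of $O_i$,
\begin{equation}\label{eq:pred}
\sum_iH_t(Z_i\mid O_i)=\E_t\Big[-\sum_i\log\mu_i(Z_i)-\Delta\Big]\geq\E_t\big[L\Hh(Y\mid U)-\Delta\big].
\end{equation}

For $0\leq i\leq L$, with $J_{L+1}=\emptyset$, let
\[
F_i=H_t\big(\pi_{\leq i},\ Z_{>i},\ (U_j)_{j\in J_{i+1}}\ \big|\ K,\Theta\big).
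\]
Then $F_{i-1}=H_t(O_i,Z_i\mid K,\Theta)$ and $F_i\leq H_t(O_i,\pi(i)\mid K,\Theta)$. Hence
\begin{equation}\label{eq:step}
F_i-F_{i-1}\leq H_t(\pi(i)\mid O_i)-H_t(Z_i\mid O_i).
\end{equation}
By (ii), $O_i$ determines the set $\{j\in J_i:U_j=U_{\pi(i)}\}$, which contains $\pi(i)$.
If $n_i$ is its size, then $H_t(\pi(i)\mid O_i)\leq\E_t\log n_i$.
Let $N_u$ be the number of positions with label $u$.
At the successive visits of $\pi$ to these positions, $n_i$ takes the values $N_u,N_u-1,\dots,1$.
Therefore, by the lower bound on the size of a type class,
\begin{equation}\label{eq:count}
\sum_i\log n_i=\log\prod_uN_u!\leq\log L!-L\Hh(U)+M\log(L+1).
\end{equation}

We now bound the two ends of the telescoping sum.
Before conditioning on $T$, $\pi$ is uniform given $(K,\Theta)$.
Thus $\log L!-F_L$ is a term in the chain rule for $\KL(P_{K,\Theta,\pi\mid T=t}\|P_{K,\Theta,\pi})\leq\lambda_t$, and
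\[
F_L\geq\log L!-\lambda_t.
\]
At the other end,
\[
F_0=H_t(Z,U\mid K,\Theta)\leq H_t(Z\mid K)+H_t(U\mid\Theta)\leq H_t(Z\mid K)+\E_t[-\log P(U\mid\Theta)].
\]
Sum~\eqref{eq:step} over $i$ and use~\eqref{eq:pred} and~\eqref{eq:count}. The terms $\log L!$ cancel, leaving
\[
-H_t(Z\mid K)\leq\E_t\big[-\log P(U\mid\Theta)-L\Hh(U)-L\Hh(Y\mid U)+\Delta\big]+\lambda_t+M\log(L+1).
\]

Apply Lemma~\ref{lem:dv} with $B=\{T=t\}$ and $\nu(z)\propto e^{-L\Hh(z)}$.
This choice has $-\log\nu(Z)\leq L\Hh(Y)+d\log(L+1)$.
Since $\Hh(U)+\Hh(Y\mid U)-\Hh(Y)=\Hh(U\mid Y)$, we obtain
\[
\E_t[\beta S-\iota^r]\leq\E_t\Delta+2\lambda_t+(M+d+1)\log(L+1).
\]
The right side is nonnegative for every $t$.
Multiply by $\P(T=t)$ and sum over the $t$ with $t_r=1$.
By the definition of $T_r$, by~\eqref{eq:delta}, and since $H(T)\leq R\log2$,
\begin{equation}\label{eq:almost}
\E(\beta S-\iota^r)_+\leq\eta L+2R\log2+(M+d+1)\log(L+1).
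\end{equation}

\subsection{Redrawing the attack}
Our labeling is the law of $(\Theta,X,U)$.
It meets the quality constraint because the law of $X$ given $\Theta=\theta$ is an average over $\pi$ of laws in $\Q_\theta$.
However, $\iota^r$ is not yet its score, since $U$ was built from $Y$.
Draw $Y'$ from $A$, independently of everything else given $(\Theta,X)$.
The score is $\iota=-\log P(U\mid\Theta)-L\Hh(U\mid Y')$.
We show that the types $\widehat P_{U,Y}$ and $\widehat P_{U,Y'}$ are both close to
\[
\bar P_U(u,y)=\frac1L\sum_j\un\{U_j=u\}\,A_j(y\mid\Theta,X).
\]
For $Y'$, conditional independence of the tokens gives $\E\|\widehat P_{U,Y'}-\bar P_U\|_2^2\leq1/L$.

For $Y$, fix $t\in\{0,1\}^r$. Let $U(t)$ be the array obtained by running the construction with the same functions, but with the bits $T_1,\dots,T_r$ replaced by the constants $t_1,\dots,t_r$.
Then $U=U(T)$.
By induction on the rounds, $U(t)_{\pi(i)}$ is a function of $(K,\Theta,\pi,Z_{>i})$.
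Indeed, it uses only the labels of earlier rounds at the positions $\pi(k)$ with $k\geq i$, and these involve $Z$ only through $Z_{>k}$.
Given $(K,\Theta,\pi,X)$, the $Z_i$ are independent with laws $A_{\pi(i)}(\cdot\mid\Theta,X)$.
So the vectors
\[
\Big(\un\{U(t)_{\pi(i)}=u\}\big(\un\{Z_i=y\}-A_{\pi(i)}(y\mid\Theta,X)\big)\Big)_{u,y},
\qquad i=L,L-1,\dots,1,
\]
are martingale differences, each of mean squared norm at most $1$.
Thus $\E\|\widehat P_{U(t),Y}-\bar P_{U(t)}\|_2^2\leq1/L$.
Summing over $t$ gives $\E\|\widehat P_{U,Y}-\bar P_U\|_2^2\leq2^r/L\leq\sqrt M/L$.

By Cauchy--Schwarz and $M\leq\sqrt L$, both types are at expected total variation distance at most $(dM^{3/2}/L)^{1/2}\leq\sqrt d\,L^{-1/8}$ from $\bar P_U$.
By Fano's inequality applied to an optimal coupling, two laws on $k$ points at total variation distance $\delta$ have entropies within $(\log k+2)\sqrt\delta$.
Let $\bar H$ be the conditional entropy of the label given the token under $\bar P_U$. Then
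\begin{equation}\label{eq:types}
L\,\E|\Hh(U\mid Y)-\bar H|+L\,\E|\Hh(U\mid Y')-\bar H|=O_d(L^{15/16}\log L).
\end{equation}

Combine~\eqref{eq:almost}, \eqref{eq:types} and $(1-\beta)\E S=O_d(1)$.
This gives $\E(S-\iota)_+\leq\eta L+O_d(L/\log L)\leq\eps_ML$.
Inequality~\eqref{eq:roc} follows by applying Markov's inequality to $(S-\iota)_+$ and to $(\iota-S^\circ)_+$, each at level $\sqrt{\eps_M}L$.\qed

\section{Proof of theorem~\ref{th:game}}\label{app:game}
The lower bound is Prop.~\ref{prop:scheme} applied to an optimal labeling.

For the upper bound, let $f(P,A)=\E\iota$ for a labeling $P$ and an attack $A$.
This function is continuous, concave in $P$ and affine in $A$, and both arguments range over compact convex sets.
By the minimax theorem~\cite{sion}, there is $A^*\in\A$ with $f(P,A^*)\leq C_M$ for all $P$.
Let $A'\in\A$ be the token-wise attack with the same marginals.

Fix a labeling $P$. Given $(\Theta,X,U)$, the type of $(U,Y)$ has the same mean $\bar P_U$ under both attacks.
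Conditional entropy is concave in the joint law, so $\E\Hh(U\mid Y)\leq\E\bar H$ under $A^*$.
The estimate for $Y'$ in~\eqref{eq:types} holds for any labeling, so $\E\Hh(U\mid Y)\geq\E\bar H-\eps_M$ under $A'$.
Hence $f(P,A')\leq C_M+\eps_ML$ for all $P$.
By Theorem~\ref{th:main}, every scheme has $\E S\leq C_M+2\eps_ML$ under $A'$.\qed

\section{Proof of proposition~\ref{prop:chunk}}\label{app:chunk}
Each chunk has the correct conditional law, so the scheme is distortion-free.
For a fixed text, the $p_b$ are independent and $\E p_b^{-(1-1/\ell)}\leq\ell$.
Markov's inequality shows that $p$ is valid.

Let $C_M^{(b)}$ be the value $C_M$ for the marginal law of $(\Theta,X^{(b)})$.
A labeling of the whole text restricts to labelings of the chunks.
We have $H(U\mid\Theta)\leq\sum_bH(U^{(b)}\mid\Theta)$ and, by concavity, $L\Hh(U\mid Y)\geq\sum_b\ell\Hh(U^{(b)}\mid Y^{(b)})$.
With Theorem~\ref{th:game}, this gives
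\[
\sum_bC_M^{(b)}\geq C_M\geq E^\star-2\eps_ML.
\]
At chunk $b$ the prompt is $(\Theta,X^{(<b)})$.
One available labeling draws $U^{(b)}$ from $(\Theta,X^{(b)})$ with the kernel that attains $C_M^{(b)}$.
Its mean score is
\[
C_M^{(b)}-I(U^{(b)};X^{(<b)}\mid\Theta)\geq C_M^{(b)}-I(X^{(b)};X^{(<b)}\mid\Theta),
\]
and the best labeling does at least as well.
By Prop.~\ref{prop:scheme}, $\E[-\log p_b]$ is at least this quantity minus $\eps_M\ell$.
The claim follows from $S\geq(1-1/\ell)\sum_b(-\log p_b)-N\log\ell$ and $E^\star=O_d(L)$.\qed

\section{Proof of proposition~\ref{prop:range}}\label{app:range}
By Prop.~\ref{prop:scheme} and Lemma~\ref{lem:dv}, it suffices to bound $\E\iota$ from below and $I(K;Z)$ from above.
Write $X'_i=X_{\pi(i)}$.
By distortion-freeness, both $X'$ and $Z$ are i.i.d.

\subsection{The general bounds}
Fix a kernel from $(\mathsf q,\mathsf x)$ to a finite variable $\mathsf u$, and apply it independently to each $(q_j,X_j)$.
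Then
\[
H(U\mid\Theta)\geq\sum_jH(U_j\mid\Theta,X_{<j},U_{<j})=LH(\mathsf u\mid\mathsf q).
\]
By concavity, $\E\Hh(U\mid Y)\leq H(\mathsf u\mid\mathsf y)$.
So $\E\iota\geq L\,(I(\mathsf u;\mathsf y)-I(\mathsf u;\mathsf q))$, which is the lower bound in (a).

For the upper bound we argue as in~\cite{ww}. With $\mathsf u_i=(K,X'_{<i})$,
\begin{align*}
\sum_iI(\mathsf u_i;X'_i)&=I(K;X')\leq I(K;X'\mid\Theta,\pi)\leq H(X\mid\Theta)=Lh,\\
I(K;Z)&=\sum_iI(K,Z_{<i};Z_i)\leq\sum_iI(\mathsf u_i;Z_i).
\end{align*}
Taking $\mathsf u=(i,\mathsf u_i)$ with $i$ uniform gives $I(K;Z)\leq L\cdot\IB$.

\subsection{The rigid LLM and token-by-token embedders}
In the rigid LLM, the states $s_i=q_{\pi(i)}$ are i.i.d.\ and independent of $K$.
The same holds, with $\pi$ the identity, for a token-by-token embedder on either LLM, because each step meets a fresh draw from $\sigma$.
In both cases $(s_i,X'_i)$ has the law of $(\mathsf q,\mathsf x)$, and the converse of~\cite{gp} applies.
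With $\mathsf u_i=(K,Z_{<i},s_{>i})$, Csisz\'ar's sum identity gives
\begin{align*}
I(K;Z)&=\sum_i\big[I(\mathsf u_i;Z_i)-I(s_{>i};Z_i\mid K,Z_{<i})\big]\\
&=\sum_i\big[I(\mathsf u_i;Z_i)-I(Z_{<i};s_i\mid K,s_{>i})\big]
=\sum_i\big[I(\mathsf u_i;Z_i)-I(\mathsf u_i;s_i)\big]\leq L\cdot\GP.
\end{align*}

\subsection{The chaotic LLM}
Fix a kernel $\kappa(u\mid x)$ to a finite variable $\mathsf u$ with $I(\mathsf u;\mathsf x)\leq h$, and apply it independently to each $X_j$.
Then $U$ is i.i.d., so $\E\iota\geq LI(\mathsf u;\mathsf y)-I(U;\Theta)$.
We show that $I(U;\Theta)=O(\sqrt L)$ by a spine decomposition~\cite{lyons}.

Let $\omega(u,x)=\kappa(u\mid x)/\P(\mathsf u=u)$, and let $\omega_{\max}\geq1$ be its maximum.
Then $I(U;\Theta)=\E\log\Lambda$, where
\[
\Lambda=\sum_{x\in\V^L}P_\Theta(x)\prod_j\omega(U_j,x_j).
\]
Condition on $\mathcal G=(X,U,q_1,\dots,q_L)$.
The distributions attached to strings that are not prefixes of $X$ remain independent with law $\sigma$.
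Group the texts $x\neq X$ by the first position at which they differ from $X$.
The sum over the token at this position contributes at most $\omega_{\max}$.
In conditional expectation, each later position $j$ contributes $\sum_v\P(\mathsf x=v)\,\omega(U_j,v)=1$.
Including the term $x=X$, we get
\[
\E[\Lambda\mid\mathcal G]\leq\omega_{\max}\sum_{k=0}^Le^{w_k},
\qquad
w_k=\sum_{j\leq k}\log\big(q_j(X_j)\,\omega(U_j,X_j)\big).
\]
The walk $w_k$ has bounded i.i.d.\ increments with mean $I(\mathsf u;\mathsf x)-h\leq0$.
The inequalities of Jensen and Doob give
$\E\log\Lambda\leq\log(\omega_{\max}(L+1))+\E\max_kw_k=O(\sqrt L)$.
This completes (b).

\subsection{Erasures}
Here $I(\mathsf u;\mathsf y)=\alpha I(\mathsf u;\mathsf x)$, so $\IB\leq\alpha h$.
If $h>0$, equality holds when $\mathsf u$ equals $\mathsf x$ with probability $h/H(\mathsf x)$ and is blank otherwise.
This kernel does not depend on $\alpha$.

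For the binary example, let $\phi(b)$ be the divergence of $\mathrm{Bernoulli}((1+b)/2)$ from a fair coin.
It is convex and increasing on $[0,1]$, with $\phi(0)=0$ and $\phi(b)\leq b^2$.
Given $\mathsf u$, let $s$ be the probability that $\mathsf q$ is uniform, and let $b\leq1-s$ be the absolute difference between the probabilities of the two point masses.
The bias of $\mathsf x$ given $\mathsf u$ is at most $b+s$, so $I(\mathsf u;\mathsf x)\leq\E\phi(b+s)$.
Writing $\mathrm{kl}$ for the binary divergence,
\[
I(\mathsf u;\mathsf q)=\E\Big[\mathrm{kl}(s\|\rho)+(1-s)\,\phi\Big(\frac b{1-s}\Big)\Big]\geq\E\big[\mathrm{kl}(s\|\rho)+\phi(b)\big].
\]
The ratio $\phi(b)/b^2$ extends to a positive continuous function on $[0,1]$.
Since $\alpha<1$, there is therefore $\gamma=\gamma(\alpha)>0$ such that $\alpha\phi(b+s)\leq\phi(b)$ whenever $s\leq\gamma b$.
If instead $s>\gamma b$, then $\phi(b+s)\leq cs^2$ with $c=(1+1/\gamma)^2$.
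Hence $\GP\leq\sup_s\{cs^2-\mathrm{kl}(s\|\rho)\}$.
Because $\mathrm{kl}(s\|\rho)\geq s\log(s/(e\rho))$, the expression in braces is nonpositive for $s\geq e^{c+1}\rho$.
So $\GP\leq c\,e^{2c+2}\rho^2$.\qed

\section{Proof of proposition~\ref{prop:rd}}\label{app:rd}
Assume $\mathsf R(D)>0$.
Identify $X$ with its one-hot vector in $\mathbb R^{L|\V|}$.
As in stochastic localization~\cite{eldan}, observe $\xi_t=tX+B_t$, where $B$ is an independent Brownian motion.
Put $a_t=\E[X\mid\xi_{\leq t}]$, $v(t)=\E\|X-a_t\|^2$ and $I(t)=I(X;\xi_{\leq t})$.
We use two classical facts.
First, $I(s)=\frac12\int_0^sv(t)\,dt$~\cite{gsv}.
Second, the innovation process $\xi_s-\int_0^sa_t\,dt$ is a standard Brownian motion~\cite[Ch.~7]{ls}.

The function $I$ increases continuously from $0$ towards $H(X)\geq\mathsf R(D)$.
Fix $0<r<\mathsf R(D)$ and choose $s$ with $I(s)=r$.
Then $g=s^{-1/2}(\xi_s-\int_0^sa_t\,dt)$ is a standard Gaussian vector.
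Let the embedder draw $X$ from its conditional law given $g$, evaluated at the key.
This is distortion-free, and
\[
\E\langle g,X\rangle=\frac1{\sqrt s}\int_0^s\E\langle X-a_t,X\rangle\,dt=\frac1{\sqrt s}\int_0^sv(t)\,dt=\frac{2r}{\sqrt s}.
\]
For $t\leq s$, draw $X'$ from the posterior given $\xi_{\leq t}$.
It differs from $X$ in $L-\E\|a_t\|^2=v(t)$ positions on average, and $I(X;X')\leq r<\mathsf R(D)$.
Hence $v(t)>DL$, which gives $2r\geq sDL$ and $\E\langle g,X\rangle\geq\sqrt{2rDL}$.

Replaced tokens have mean score zero, so the normalized score after the attack has mean at least $\alpha\sqrt{2rD}$.
The function $z\mapsto-\log\Phi(-z)$ is convex and increasing, and it is at least $z^2/2+\log2$ for $z\geq0$.
By Jensen's inequality, $\E S\geq\alpha^2rD+\log2$.
Choosing $r\geq\mathsf R(D)-\log2$ ends the proof.\qed

\end{document}
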